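# Lower bounds for high-dimensional long-run precision matrix estimation under entrywise smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the minimax spectral-norm risk for the sparse long-run precision matrix of a $p$-dimensional Gaussian time series of length $N$, possibly with long memory. The normalized spectral density is bounded and is entrywise smooth of order $2q$ at the origin. Its limit has eigenvalues in a fixed, sufficiently wide interval. If each row of the precision matrix has at most $s$ nonzero entries, $s$ is large and $\log p\ge C\log^3N$, we show that the risk is
$$\min\{1,\ s^{1+1/(8q+2)}N^{-2q/(4q+1)}\}$$
up to powers of $\log N$ and $\log p$. The growth in $s$ is superlinear. It is at most linear for a sparse long-run variance matrix, and for a sparse precision matrix of independent data. In the same regime, the exponent of the matrix $l_1$-norm in the local Whittle CLIME bound of Baek, Düker and Pipiras can be lowered from $1$ to $1/(4q+1)$, and no estimator lowers it further. The key construction is a family of well-conditioned $s$-sparse matrices whose distances in spectral norm exceed the entrywise distances of their inverses by a factor of order $s^{3/2}$.

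## 1 Introduction

The long-run variance matrix of a multivariate time series describes how its components move together at low frequencies. Its inverse, the long-run precision matrix, describes the dependence that remains after conditioning on the other components. For independent Gaussian observations with bounded eigenvalues, sparse covariance and sparse precision matrices can be estimated at the same rate in spectral norm. This paper shows that their long-run counterparts behave differently.

The setting is that of Baek, Düker and Pipiras (2023). We observe $X_1,\dots,X_N$ from a centered stationary series in $\mathbb R^p$ with $\mathbb EX_{t+l}X_t'=\int_{-\pi}^{\pi}e^{il\lambda}f_X(\lambda)\,d\lambda$ and
$$f_X(\lambda)=|\lambda|^{-D_0}G(\lambda)|\lambda|^{-D_0},\qquad G(\lambda)\to G_0\quad\text{as }\lambda\to0^+.\tag{1.1}$$
Here $D_0=\operatorname{diag}(d_{0,1},\dots,d_{0,p})$ contains the memory parameters, $G_0$ is the long-run variance matrix and $P_0=G_0^{-1}$ is the precision matrix. Each entry of $G(\lambda)-G_0$ is of order $\lambda^{2q}$.

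Suppose that the rows of $P_0$ have at most $s$ nonzero entries. Baek, Düker and Pipiras (2023) bound the spectral-norm error of a local Whittle version of CLIME by a multiple of $s\|P_0\|_1\delta_N$, where $\delta_N$ is the entrywise error in estimating $G_0$. Their bound for thresholding an $s$-sparse $G_0$ is a multiple of $s\delta_N$. The extra factor $\|P_0\|_1$, the largest absolute column sum, can have order $\sqrt s$ even when the eigenvalues are bounded. We ask how much of this factor is necessary.

The closest earlier results concern independent data, and they suggest that none of it is. Cai, Liu and Zhou (2016) prove a minimax lower bound containing the matrix $l_1$-norm. However, their least favorable matrices are large multiples of nearly identity matrices, so that the factor reflects scale. With bounded eigenvalues, Sun and Zhang (2013) attain $s\sqrt{\log p/N}$, whatever the $l_1$-norm. In the frequency domain, upper bounds for sparse precision matrices appear in Fiecas et al. (2019), Deb, Kuceyeski and Basu (2024) and Wang, Shen and Zhou (2026). We know of no earlier spectral-norm lower bound for these problems in which the $l_1$-norm matters while the eigenvalues stay bounded.

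We prove that, for Gaussian series with $\log p\ge C\log^3N$ and up to logarithmic factors, the necessary factor is $\|P_0\|_1^{1/(4q+1)}$. The lower bound is the main contribution. It holds even when the memory parameters are known. The matching upper bound, with unknown memory parameters, is attained by local Whittle CLIME with different tuning and symmetrization. As a consequence, there is a polynomial range of $s$ in which an $s$-sparse $G_0$ can be estimated consistently and an $s$-sparse $P_0$ cannot.

Section 2 gives the estimators and assumptions. Section 3 explains the proof, states the results and compares them with earlier work. Section 4 concludes. The main proofs are in Appendix A, the construction is in Appendix B, and two time series lemmas are in Appendix C.

*Notation:* We write $A'$ and $A^*$ for the transpose and the conjugate transpose. The spectral, Frobenius and entrywise maximum norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. We set $\|A\|_1=\max_l\sum_r|A_{rl}|$ and $\|A\|_a^a=\max_l\sum_r|A_{rl}|^a$, with $0^0=0$. For Hermitian $A$, $\|A\|\le\|A\|_1$. Coordinate vectors are denoted by $e_r$, and $[k]=\{1,\dots,k\}$. Kullback–Leibler divergence and mutual information are $\mathrm{KL}$ and $\mathcal I$. Positive constants $c,C,N_0$ depend only on the fixed numbers $q,a,\Delta,K$ of Section 2 and may change between occurrences.

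## 2 Estimation methods and assumptions

Fix $q\in(0,1]$, $a\in[0,1)$, $\Delta\in(0,1/2)$ and $K\ge250$. Let $\lambda_j=2\pi j/N$ and
$$I_X(\lambda)=\frac1{2\pi N}\Big(\sum_{t=1}^NX_te^{-it\lambda}\Big)\Big(\sum_{t=1}^NX_te^{-it\lambda}\Big)^*.$$
The univariate local Whittle estimators (Robinson, 1995) based on $m$ frequencies are
$$\widehat d_r=\operatorname*{argmin}_{|d|\le\Delta}\Big\{\log\Big(\frac1m\sum_{j=1}^m\lambda_j^{2d}I_{X,rr}(\lambda_j)\Big)-\frac{2d}m\sum_{j=1}^m\log\lambda_j\Big\}.$$
With $\widehat D=\operatorname{diag}(\widehat d_1,\dots,\widehat d_p)$, put $\widehat G=m^{-1}\sum_{j=1}^m\lambda_j^{\widehat D}I_X(\lambda_j)\lambda_j^{\widehat D}$.

*Thresholding local Whittle:* The estimator $T_\rho(\widehat G)$ replaces the entries of $\widehat G$ of modulus less than $\rho$ by zero.

*Local Whittle CLIME:* Following Cai, Liu and Luo (2011), let the $r$th column of $\widetilde P$ minimize $\|x\|_1$ over $x\in\mathbb C^p$ subject to $\|\widehat Gx-e_r\|_\infty\le\rho$. Take it to be zero if no $x$ is feasible. As in Yuan (2010), let $\widehat P_\rho$ be a Hermitian matrix nearest to $\widetilde P$ in the norm $\|\cdot\|_1$.

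**Assumption 1.** The series is Gaussian and satisfies (1.1) with $|d_{0,r}|\le\Delta$, $\sup_\lambda\|G(\lambda)\|\le K$ and $\lambda_{\min}(G_0)\ge1/K$.

**Assumption 2.** For $0<\lambda\le\pi$, $\|G(\lambda)-G_0\|_{\max}\le K\lambda^{2q}$.

**Assumption 3.** On $(0,\pi)$, $f_X$ is differentiable and $|\frac{\partial}{\partial\lambda}f_{X,rl}(\lambda)|\le K\lambda^{-1-d_{0,r}-d_{0,l}}$.

Among the models satisfying Assumptions 1–3, define
$$\mathcal P(s,M)=\{\|P_0\|_a^a\le s,\ \|P_0\|_1\le M\},\qquad\mathcal P(s)=\mathcal P(s,\infty),\qquad\mathcal G(s)=\{\|G_0\|_a^a\le s\}.$$

**Remark 2.1.** These are the spectral assumptions of Baek, Düker and Pipiras (2023) with uniform constants, except that Assumption 2 is imposed at all frequencies and not only at Fourier frequencies. Our lower bound therefore applies to their model. Our upper bound does not use Assumption 3.

**Remark 2.2.** Hölder's inequality gives $\|x\|_1\le(\sum|x_r|^a)^{1/(2-a)}\|x\|^{2(1-a)/(2-a)}$. Hence $\|P_0\|_1\le Ks^{1/(2-a)}$ on $\mathcal P(s)$. The restriction $M\le s^{1/(2-a)}$ below thus covers, up to constants, all values that $\|P_0\|_1$ can take.

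## 3 Main results

### 3.1 Proof idea

Suppose that all candidates for $G_0$ lie within $h^{2q}$ of one matrix, entry by entry. Assumption 2 then allows their spectral densities to coincide outside a band of width of order $h$. The data are worth about $Nh$ independent observations. With that many observations one can hide $s$ entries of size $\delta\asymp(Nh)^{-1/2}$ in each row of $P_0$, which forces an error of order $s\delta$.

For perturbations of the identity, the entries of $G_0$ also move by $\delta$, and one is led to $h^{2q}\asymp\delta$. We construct perturbations for which they move by only $\delta/M$. Solving $h^{2q}\asymp\delta/M$ together with $\delta\asymp(Nh)^{-1/2}$ gives $\delta\asymp\varepsilon$, where
$$\varepsilon=M^{1/(4q+1)}N^{-2q/(4q+1)}.\tag{3.1}$$

There are two obstacles. The first is to cancel the large entries of the change in $G_0$ while keeping $P_0$ sparse. We attach to each variable a tree with branching number $b\asymp M^2$. An edge of weight $\delta$ between two roots is accompanied by a matching of their children with weight $-\delta/4$, a matching of their grandchildren with weight $\delta/16$, and so on. For a suitable precision matrix on the tree, each level cancels the effect of the preceding level on the inverse. That matrix has degree of order $b^2$, and we reduce the degree to order $b$ by adding variables that carry no information.

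The second obstacle is that each edge now has a very large number of copies, which might reveal it. We choose all matchings at random. Two independent choices agree on a subtree that behaves like a critical branching process, and the geometric decay of the weights keeps the second moment of the likelihood ratio bounded. The trees are joined along a regular graph of large girth, so that the nonlinear terms of the matrix inverse do not reveal the edges either.

### 3.2 Statements

The first result collects the properties of the construction. For an integer $b\ge2$, let $L$ be the least integer with $16^L\ge b$, and put $n_b=1+b+\dots+b^L$.

**Proposition 3.1.** *Let $b,k\ge2$ and $g\ge1$ be integers, and let $\delta>0$ satisfy*
$$k\delta\le1/50,\qquad\delta\le b^{-1/2},\qquad2kn_b(18k\delta)^g\le\delta^2.\tag{3.2}$$
*There are integers $32\le n\le k^{165g}$ and $p_0\le4nn_b$, disjoint sets $\mathcal U,\mathcal V\subset[p_0]$ of size $n$, a finite set $\Theta$, and real symmetric $p_0\times p_0$ matrices $G_*$ and $P_{\omega\theta}$, for $\omega\in\{\pm1\}^{\mathcal U}$ and $\theta\in\Theta$, with eigenvalues in $[1/200,200]$ and the following properties.*

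*(i) The nonzero off-diagonal entries in a column of $P_{\omega\theta}$ consist of at most $4b$ entries of modulus at most $2b^{-1/2}$ and at most $k$ entries of modulus at most $\delta$.*

*(ii) $\|P_{\omega\theta}^{-1}-G_*\|_{\max}\le C_1\delta b^{-1/2}$ for an absolute constant $C_1$.*

*(iii) $\sum_{v\in\mathcal V}(P_{\omega\theta})_{uv}=-k\delta\omega_u$ for all $u\in\mathcal U$.*

*(iv) Let $(\omega,\theta)$ be uniformly distributed and, given $(\omega,\theta)$, let $\xi_1,\dots,\xi_m$ be independent $\mathcal N(0,P_{\omega\theta}^{-1})$ vectors. If $m\delta^2\le10^{-6}$, then $\mathcal I(\omega;\xi_1,\dots,\xi_m)\le n/100$.*

This leads to the lower bound.

**Theorem 3.1.** *Let $N\ge N_0$, $800\le M\le s^{1/(2-a)}$ and $\psi=\min\{1,s\varepsilon^{1-a}\}$, with $\varepsilon$ as in (3.1). Suppose that, for a sufficiently large $C$,*
$$\log p\ge C\,\frac{\log N}{\log(e/\psi)}\big(\log N+\log^2\min\{M,N\}\big).\tag{3.3}$$
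*This holds, in particular, if $\log p\ge2C\log^3N$. Then*
$$\inf_{\widehat P}\ \sup_{\mathcal P(s,M)}\mathbb P\big(\|\widehat P-P_0\|\ge c\psi\big)\ge\frac12,$$
*where the infimum is over all estimators. The same is true on the subclass with $D_0=dI$, for any known $|d|\le\Delta$.*

For the upper bound, choose
$$\bar\varepsilon=\varepsilon(\log p)^{2q/(4q+1)},\qquad m=\lceil\bar\varepsilon^{-2}\log p\rceil,\qquad\rho=\bar\varepsilon\log^3N.\tag{3.4}$$

**Theorem 3.2.** *Let $p\ge N\ge N_0$, $1\le M\le s^{1/(2-a)}$ and $s\rho^{1-a}\le1/(16K)$. With the tuning (3.4),*
$$\sup_{\mathcal P(s,M)}\mathbb P\big(\|\widehat P_\rho-P_0\|>Cs\rho^{1-a}\big)\le1/p.$$
*Under the same conditions with $M=1$,*
$$\sup_{\mathcal G(s)}\mathbb P\big(\|T_\rho(\widehat G)-G_0\|>Cs\rho^{1-a}\big)\le1/p.$$

Under exact sparsity, with no constraint on $\|P_0\|_1$, the two theorems give the following.

**Corollary 3.1.** *Let $a=0$, $s\ge800^2$, $N\ge N_0$ and $\log p\ge C\log^3N$. Put $\ell_N=(\log p)^{2q/(4q+1)}\log^3N$. Then*
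$$c\min\Big\{1,\ s^{1+\frac1{8q+2}}N^{-\frac{2q}{4q+1}}\Big\}\le\inf_{\widehat P}\sup_{\mathcal P(s)}\mathbb E\|\widehat P-P_0\|\le C\ell_N\,s^{1+\frac1{8q+2}}N^{-\frac{2q}{4q+1}},$$
*whereas*
$$\inf_{\widetilde G}\sup_{\mathcal G(s)}\mathbb E\|\widetilde G-G_0\|\le C\ell_N\,sN^{-\frac{2q}{4q+1}}.$$
*Suppose also that $\log p=N^{o(1)}$ and $s=N^\beta$ with $\beta>0$ fixed. Then $P_0$ can be estimated consistently, uniformly over $\mathcal P(s)$, if and only if $\beta<4q/(8q+3)$. For $G_0$ over $\mathcal G(s)$, the weaker condition $\beta<4q/(8q+2)$ suffices.*

The construction also gives the sharp deterministic stability bound for inversion.

**Corollary 3.2.** *Let $s\ge20$. Consider real symmetric matrices with eigenvalues in $[1/200,200]$ and at most $s$ nonzero entries per row. For absolute constants $c$ and $C$,*
$$cs^{3/2}\le\sup\frac{\|P_1-P_2\|}{\|P_1^{-1}-P_2^{-1}\|_{\max}}\le Cs^{3/2},$$
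*where the supremum is over all dimensions and all pairs $P_1\ne P_2$ of such matrices.*

**Remark 3.1.** The effect is already present in polynomial dimension. If $\psi\le N^{-\gamma}$ and $M=\exp(\sqrt{\log N})$, then (3.3) holds for $p\ge N^{2C/\gamma}$. The factor $M^{1/(4q+1)}$ then exceeds every power of $\log p$ when $p$ is polynomial in $N$.

**Remark 3.2.** The cause is the entrywise form of Assumption 2. If that assumption holds in spectral norm, the factor $M$ disappears from the bias bound (C.1). The proof of Theorem 3.2 then applies to $\mathcal P(s,M)$ with (3.4) computed from $M=1$.

### 3.3 Comparison to existing results

*Baek, Düker and Pipiras (2023):* The proof of their Proposition 3.9 gives an error of order $s(M\delta_N)^{1-a}$, where their entrywise bound $\delta_N$ deteriorates as the memory increases. Theorem 3.2 replaces $M\delta_N$ by $M^{1/(4q+1)}N^{-2q/(4q+1)}$, up to logarithms. Under the conditions of Theorem 3.1, none of the resulting powers of $s$, $M$ and $N$ can be improved. In particular, no graphical or coherence-based estimator matches the thresholding rate uniformly under row sparsity. This is compatible with their Proposition 3.8, which is stated in terms of the total number of edges.

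*Cai, Liu and Zhou (2016), Sun and Zhang (2013):* The $l_1$-norm in Theorem 3.1 is not a scale parameter, since all eigenvalues lie in $[1/200,200]$. By the result of Sun and Zhang, such a factor cannot occur for independent Gaussian data under exact sparsity.

*Sources of the techniques:* Assigning one bit to each row and hiding the support of the row is the idea of Cai and Zhou (2012). Perturbing the spectrum near the origin follows Giraitis, Robinson and Samarov (1997). Second moments are computed through the cycles of a random permutation in work on hidden matchings, such as Elimelech and Huleihel (2023). The graph of large girth is built by the method of Margulis (1982), and the expansion in non-backtracking walks is classical in the theory of the Ihara zeta function. The upper bound combines standard local Whittle and $l_1$-minimization arguments. To our knowledge, the cancellation on the tree, its sparse realization and their use in a minimax bound are new.

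## 4 Conclusions

Under entrywise smoothness and for $\log p\ge C\log^3N$, sparse long-run precision matrices are polynomially harder to estimate than equally sparse long-run variance matrices. We identified the exponent of this loss. Local Whittle CLIME attains it up to logarithms when the number of frequencies is reduced by the factor $M^{2/(4q+1)}$.

Several questions remain open. The bounds differ by the factor $\ell_N^{1-a}$, and the tuning uses $q$ and $M$. We do not know the rate when $p$ and $M$ are both powers of $N$, or when the condition number is close to one.

## Appendix A. Proofs of the main results

Proposition 3.1 is proved in Appendix B. We use it here together with Lemmas C.1 and C.2.

**Proof of Theorem 3.1:** We may assume $s\varepsilon^{1-a}\le1$. Otherwise, decrease $s$ continuously towards $M^{2-a}$, and then decrease both parameters along $s=M^{2-a}$ towards $M=800$. For $N\ge N_0$, the value $s\varepsilon^{1-a}=1$ is reached on the way. Stopping there shrinks the class and preserves both $\psi$ and (3.3).

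Now $(M\varepsilon)^{1-a}\le s\varepsilon^{1-a}\le1$, so $M\varepsilon\le1$. Since $\varepsilon^{4q+1}=MN^{-2q}$, we obtain
$$N^{-1/2}\le\varepsilon\le N^{-q/(2q+1)},\qquad M\le N^{1/2}.\tag{A.1}$$

*Choice of parameters.* For a small constant $c_1$, set
$$b=\Big\lfloor\frac{M^2}{1024}\Big\rfloor,\quad\delta=c_1\varepsilon,\quad k=\Big\lfloor\frac{s}{2\delta^{a}}\Big\rfloor,\quad m=\Big\lfloor\frac{10^{-6}}{\delta^{2}}\Big\rfloor,\quad h=2\big(C_1\delta b^{-1/2}\big)^{1/(2q)}.$$
Then $b,k\ge2$ and $c_1^{1-a}\psi/4\le k\delta\le c_1^{1-a}\psi/2$. By (3.1), $Nh\delta^2\le Cc_1^{2+1/(2q)}$ with $C$ independent of $c_1$. We can therefore fix $c_1$ so that
$$k\delta\le\psi/50,\qquad\delta\le b^{-1/2},\qquad h\le1,\qquad m\ge e^2Nh,\qquad m\ge N^{2q/(2q+1)}.$$
Since $18k\delta\le\psi/e$, condition (3.2) holds with
$$g=\big\lceil\log(2kn_b\delta^{-2})/\log(e/\psi)\big\rceil.$$
By (A.1), $k\le1/\delta\le CN^{1/2}$ and $\log(e/\psi)\le\log N$. Also $\log n_b\le C\log^2M$. Thus $\log p_0\le\log(4n_b)+165g\log k$ is at most the right side of (3.3). Extend the matrices of Proposition 3.1 to dimension $p$ by an identity block.

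*The models.* Fix a smooth $w:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$ and has derivative bounded in modulus by $4$. With $G_0=P_{\omega\theta}^{-1}$, put
$$f_X(\lambda)=|\lambda|^{-2d}G(\lambda),\qquad G(\lambda)=G_*+w(|\lambda|/h)(G_0-G_*).\tag{A.2}$$
Assumption 1 holds because $G(\lambda)$ is a convex combination of $G_*$ and $G_0$. By (ii),
$$\|G(\lambda)-G_0\|_{\max}\le(h/2)^{2q}\,\mathbf 1\{\lambda\ge h/2\}\le\lambda^{2q},$$
which gives Assumption 2. Differentiating (A.2) gives Assumption 3 with constant $204$. Finally, (i) and $s\ge M^{2-a}\ge M\ge800$ yield
$$\|P_{\omega\theta}\|_1\le200+8\sqrt b+k\delta\le M,\qquad\|P_{\omega\theta}\|_a^a\le200+8b^{1-a/2}+k\delta^a\le\frac s4+\frac s4+\frac s2.$$
All the models therefore belong to $\mathcal P(s,M)$.

*Information in the sample.* Let $(\omega,\theta)$ be uniform. By Lemma C.1, the sample is equivalent to vectors
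$$\zeta_i\sim\mathcal N\big(0,G_*+\mu_i(G_0-G_*)\big),\qquad i\le N,$$
which are independent given $(\omega,\theta)$. For $i\le m$, they can be generated as $\mu_i^{1/2}\xi_i+(1-\mu_i)^{1/2}\tilde\xi_i$ with independent $\xi_i\sim\mathcal N(0,G_0)$ and $\tilde\xi_i\sim\mathcal N(0,G_*)$. By (iv), these vectors carry information at most $n/100$ about $\omega$.

The matrix $G_*^{-1/2}(G_0-G_*)G_*^{-1/2}$ has at most $p_0$ nonzero eigenvalues $x$, all in $[200^{-2}-1,200^2]$. By convexity in $\mu_i$, the divergence of the law of $\zeta_i$ from $\mathcal N(0,G_*)$ satisfies
$$\tfrac12\sum_x\big(\mu_ix-\log(1+\mu_ix)\big)\le Cp_0\mu_i.$$
The chain rule and conditional independence now give
$$\mathcal I(\omega;X_1,\dots,X_N)\le\frac n{100}+\mathcal I\big(\omega,\theta;(\zeta_i)_{i>m}\big)\le\frac n{100}+Cnn_bN^3e^{-2m}\le\frac n{50}.$$
The last step holds for $N\ge N_0$, because $\log n_b\le C\log^2N$ and $m\ge N^{2q/(2q+1)}$.

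*Reduction to estimating signs.* Given $\widehat P$, let $\widehat\omega_u=-\operatorname{sign}\operatorname{Re}\sum_{v\in\mathcal V}\widehat P_{uv}$, with $\operatorname{sign}0=1$. By (iii), each wrong sign produces a coordinate of $(\widehat P-P_0)\mathbf 1_{\mathcal V}$ of modulus at least $k\delta$. Since $\|\mathbf 1_{\mathcal V}\|^2=n$, the event $\|\widehat P-P_0\|<k\delta/2$ is contained in the event $E$ that fewer than $n/4$ signs are wrong.

If $\omega$ were independent of the sample, Hoeffding's inequality would bound the probability of $E$ by $e^{-n/8}$. Data processing for the indicator of $E$ therefore gives
$$\mathbb P(E)\le\frac{n/50+\log2}{n/8}<\frac12,$$
as $n\ge32$. Since $k\delta/2\ge c\psi$, the proof is complete. ∎

**Proof of Theorem 3.2:** As above, the assumptions imply $M\rho\le1$. We work on the event of Lemma C.2.

The column $x_0=P_0e_r$ is feasible, since $\widehat Gx_0-e_r=(\widehat G-G_0)x_0$. Hence $z=\widetilde Pe_r-x_0$ satisfies $\|\widehat Gz\|_\infty\le2\rho$, and
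$$K^{-1}\|z\|^2\le z^*G_0z\le2\rho\|z\|_1+\rho\|z\|_1^2.$$
Let $y=s\rho^{1-a}$ and $\mathcal S=\{l:|x_{0,l}|>\rho\}$. Then $|\mathcal S|\le s\rho^{-a}$ and $\sum_{l\notin\mathcal S}|x_{0,l}|\le y$. From $\|x_0+z\|_1\le\|x_0\|_1$ we obtain
$$\|z\|_1\le2\|z_{\mathcal S}\|_1+2y\le2\sqrt{Ky\,(2\|z\|_1+\|z\|_1^2)}+2y.$$
Since $Ky\le1/16$, this gives $\|z\|_1/2\le2\sqrt{2Ky\|z\|_1}+2y$, and so $\|z\|_1\le Cy$. Therefore
$$\|\widehat P_\rho-P_0\|\le\|\widehat P_\rho-P_0\|_1\le2\|\widetilde P-P_0\|_1\le Cy.$$

For thresholding, use $\|\widehat G-G_0\|_{\max}\le\rho/2$. An entry with $|G_{0,rl}|<\rho/2$ is set to zero, and every other entry has error at most $3\rho/2$. Each error is thus at most $3|G_{0,rl}|^a\rho^{1-a}$. Summing over a column proves the claim. ∎

**Proof of Corollary 3.1:** For the lower bound, take $M=\sqrt s$ in Theorem 3.1. For the upper bounds, apply Theorem 3.2 to $\mathcal G(s)$ and to $\mathcal P(K^2s,K\sqrt s)$, which contains $\mathcal P(s)$ by Remark 2.2.

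If the smallness condition of that theorem fails, the zero estimator satisfies the claimed bound. Otherwise, replace the estimator by zero whenever its norm exceeds $2K$. This does not increase the error and bounds it by $3K$, so the exceptional event contributes at most $3K/p$ to the risk. The statements on consistency follow by comparing exponents, using the probability bound of Theorem 3.1 for necessity. ∎

**Proof of Corollary 3.2:** Take $b=\lfloor s/10\rfloor$, $k=\lfloor s/2\rfloor$, $\delta=1/(50k)$ and $g$ large in Proposition 3.1. The matrices $P_{\omega\theta}$ and $P_{-\omega,\theta}$ have at most $1+4b+k\le s$ nonzero entries per row. Their distance is at least $2k\delta$ by (iii), and their inverses differ entrywise by at most $2C_1\delta b^{-1/2}$ by (ii). This proves the lower bound.

Conversely, let $\eta=\|P_1^{-1}-P_2^{-1}\|_{\max}$ and $z=(P_1-P_2)e_r$. Then $P_1^{-1}z=(P_2^{-1}-P_1^{-1})P_2e_r$, so that
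$$\frac{\|z\|_1^2}{400s}\le z'P_1^{-1}z\le\eta\|z\|_1\|P_2e_r\|_1\le200\sqrt s\,\eta\|z\|_1.$$
Thus $\|P_1-P_2\|\le\|P_1-P_2\|_1\le Cs^{3/2}\eta$. ∎

## Appendix B. Some technical results and their proofs

This appendix proves Proposition 3.1. All constants in it are absolute.

### B.1 A cancellation on a tree

Let $\mathbb T$ be the set of words $x$ of length $|x|\le L$ over the alphabet $[b]$. It is a tree with $n_b$ vertices, in which the children of $x$ are the words $xi$. Define $S$ on $\mathbb R^{\mathbb T}$ by
$$Se_x=b^{-1/2}\sum_{i=1}^be_{xi}\quad(|x|<L),\qquad Se_x=0\quad(|x|=L).$$
Then $J=S'S$ is the projection onto the levels $|x|<L$. The projection $\Pi=SS'$ averages over siblings and annihilates the root. Put
$$Q=I-\Pi,\qquad B=2SQ,\qquad R=(I-B)'(I-B),\qquad A=\operatorname{diag}\big((-1/4)^{|x|}\big).$$
For $|x|\le L-2$ and $j\in[b]$, let
$$z_{xj}=b^{-1/2}\sum_{i=1}^be_{xij},\qquad f_{xj}=z_{xj}-2b^{-1/2}Se_x.$$
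Let $F$ be the matrix with columns $f_{xj}$. It has at most $n_b$ columns, and none if $L=1$. The permutation matrix of any automorphism of the rooted tree commutes with $S$, $S'$ and $A$, and hence with $Q$ and $R$.

**Lemma B.1.** *(a) The eigenvalues of $R$ lie in $[1/9,9]$, and $\|F\|\le3$.*

*(b) Each column of*
$$\begin{pmatrix}R+FF'&-F\\-F'&I\end{pmatrix}$$
*has at most $4b$ nonzero off-diagonal entries, all of modulus at most $2b^{-1/2}$.*

*(c) If $v_1,v_2$ are columns of $[I:F]$ and $U$ is the matrix of a tree automorphism, then*
$$|v_1'UR^{-1}AR^{-1}v_2|\le Cb^{-1/2}.$$

**Proof:** (a) Since $QS=0$, we have $B^2=0$ and $R^{-1}=(I+B)(I+B)'$. The bound $\|B\|\le2$ gives the claim for $R$. The vectors $z_{xj}$ are orthonormal, and $\sum_{x,j}4b^{-1}(Se_x)(Se_x)'=4\Pi J$. Hence $\|F\|\le1+2$.

(b) Expanding the definition gives
$$R=I-2(S+S')+2(S\Pi+\Pi S')+4QJ.$$
We have $b^{-1/2}\sum_jz_{xj}=S^2e_x$ and $S\Pi=\sum_{|x|\le L-2}(S^2e_x)(Se_x)'$. Consequently,
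$$FF'=\sum_{x,j}z_{xj}z_{xj}'-2(S\Pi+\Pi S')+4\Pi J,$$
and
$$R+FF'=I+4J-2(S+S')+\sum_{x,j}z_{xj}z_{xj}'.$$
In this matrix, a vertex is linked only to its parent, its $b$ children and $b-1$ vertices of its own level. A row of $F$ has at most $b+1$ nonzero entries, and a column has $2b$. All these entries have modulus at most $2b^{-1/2}$.

(c) Since $B'Q=0$, we have $R^{-1}Q=(I+2S)Q$. The matrices $A$ and $Q$ commute, so $QAS=0$. Also $S'AS=-AJ/4$. Therefore
$$QR^{-1}AR^{-1}Q=Q(A+4S'AS)Q=QA(I-J)Q.\tag{B.1}$$
Only the last level survives, so this matrix has norm at most $4^{-L}\le b^{-1/2}$.

Next, $\|\Pi e_x\|\le b^{-1/2}$ and $\Pi z_{xj}=b^{-1/2}S^2e_x$. Every column $v$ of $[I:F]$ thus satisfies $\|v\|\le3$ and $\|\Pi v\|\le3b^{-1/2}$. Write $v_i=Qv_i+\Pi v_i$. The claim follows from (B.1), $UQ=QU$ and $\|R^{-1}AR^{-1}\|\le81$. ∎

### B.2 The matrices and their inverses

**Lemma B.2.** *For $k\ge2$ and $g\ge1$, there are two disjoint sets $\mathcal U,\mathcal V$ of sites and a set of cells, all three of the same size $n\in[32,k^{165g}]$, with the following properties. Each cell contains $k$ sites of $\mathcal U$ and $k$ sites of $\mathcal V$. Each site belongs to $k$ cells. The incidence graph of sites and cells has no cycle of length at most $4g$.*

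**Proof:** By Sanov's theorem, the matrices
$$\mathsf a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\mathsf b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group; see Margulis (1982). Hence so do the matrices $\gamma_j=\mathsf a^j\mathsf b\mathsf a^{-j}$, $1\le j\le2k^2$. They satisfy $\|\gamma_j^{\pm1}\|\le3(1+4k^2)^2\le k^{10}$. Let $\nu=k^{40g}+2$ and $\mathsf G=SL_2(\mathbb Z/\nu\mathbb Z)$.

Start from the complete bipartite graph between $k$ cells and $2k$ sites, with $k$ sites of each type. Number its edges, and replace each vertex by copies indexed by $\mathsf G$. If edge $j$ joins a cell to a site, join copy $\mathsf x$ of the cell to copy $\mathsf x\gamma_j$ of the site. The degrees are as required, and $n=k|\mathsf G|$ lies between $k\nu\ge32$ and $k\nu^4\le k^{165g}$.

A cycle of length at most $4g$ would give a nonempty reduced word of that length in the $\gamma_j^{\pm1}$ that is congruent to $I$ modulo $\nu$. This word is an integer matrix different from $I$, with entries of modulus at most $k^{40g}$. That is impossible. ∎

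Place a copy of $\mathbb T$ at each site, and identify the site with its root. From now on, the matrices of Section B.1 act separately at each site.

Let $\mathfrak S$ be the automorphism group of the rooted forest $[k]\times\mathbb T$, and let $U_\sigma$ be the permutation matrix of $\sigma\in\mathfrak S$. An element $\theta\in\Theta$ assigns some $\theta_\alpha\in\mathfrak S$ to each cell $\alpha$. After numbering the sites of a cell, its coordinates form two copies of this forest, one on $\mathcal U$ and one on $\mathcal V$. On these coordinates, define
$$\mathcal A_\alpha=\begin{pmatrix}0&W_\alpha U_{\theta_\alpha}\\U_{\theta_\alpha}'W_\alpha&0\end{pmatrix},$$
where $W_\alpha$ multiplies the tree at $u\in\mathcal U$ by $\omega_u$. Extend $\mathcal A_\alpha$ by zero, and let $\mathcal A=\sum_\alpha\mathcal A_\alpha$. These matrices commute with $S$, $S'$ and $A$, and $\|\mathcal A\|\le k$. Define
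$$\Omega=R-\delta\mathcal AA,\qquad P_{\omega\theta}=\begin{pmatrix}\Omega+FF'&-F\\-F'&I\end{pmatrix}.\tag{B.2}$$
The dimension is $p_0\le4nn_b$.

To describe the inverse, put
$$T=\delta R^{-1/2}AR^{-1/2},\qquad H=2T\Big(I+\sqrt{I-4(k-1)T^2}\Big)^{-1},\qquad V=\big(I+(k-1)H^2\big)(I-H^2)^{-1}.$$
These are well defined by (3.2), since $\|T\|\le9\delta$. They are symmetric, commute with each other and with every $\mathcal A_\alpha$, and do not depend on $(\omega,\theta)$. Moreover,
$$H=T\big(I+(k-1)H^2\big),\qquad\|H\|\le18\delta,\qquad I\preceq V\preceq\tfrac65I,\qquad\|VH-T\|\le Ck\delta^3\le C\delta^2.\tag{B.3}$$

Let $\mathcal A^{(0)}=I$. For $l\ge1$, let $\mathcal A^{(l)}$ be the sum of the products $\mathcal A_{\alpha_1}\cdots\mathcal A_{\alpha_l}$ over all sequences in which consecutive cells differ. Its absolute row and column sums are at most $k^l$. We may therefore define
$$\Sigma=\sum_{l\ge0}\mathcal A^{(l)}H^l,\qquad\Sigma_\alpha=I+\mathcal A_\alpha H,\qquad\tau=(18k\delta)^g,$$
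where $\Sigma_\alpha$ is a matrix on the $2kn_b$ coordinates of cell $\alpha$. Since $18k\delta\le1/2$, the terms with $l>g$ have total norm at most $\tau$. Write $\Sigma|_\alpha$ for the principal submatrix of $\Sigma$ on cell $\alpha$.

**Lemma B.3.** *With each summand $\Sigma_\alpha^{-1}-I$ extended by zero,*
$$\Omega^{-1}=R^{-1/2}V^{1/2}\Sigma V^{1/2}R^{-1/2},\qquad\Sigma^{-1}=I+\sum_\alpha(\Sigma_\alpha^{-1}-I).\tag{B.4}$$
*Furthermore,*
$$\big\|\Sigma|_\alpha-\Sigma_\alpha\big\|\le\tau,\qquad\Big|\log\det\Sigma-\sum_\alpha\log\det\Sigma_\alpha\Big|\le n\delta^2.\tag{B.5}$$
*Finally, consider the block of $\Omega^{-1}-R^{-1/2}VR^{-1/2}$ indexed by two sites, equal or not. Up to an error of norm $C\delta^2$, it equals either $0$ or $\pm\delta UR^{-1}AR^{-1}$ for a tree automorphism $U$.*

**Proof:** The matrix $\mathcal A_\alpha^2$ is the projection onto cell $\alpha$, and these projections sum to $kI$. Hence
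$$\mathcal A^2=\mathcal A^{(2)}+kI,\qquad\mathcal A^{(l)}\mathcal A=\mathcal A^{(l+1)}+(k-1)\mathcal A^{(l-1)}\quad(l\ge2).$$
It follows that $\Sigma\,(I-\mathcal AH+(k-1)H^2)=I-H^2$. By (B.3),
$$\Sigma^{-1}=V(I-\mathcal AT)=I+(kH^2-\mathcal AH)(I-H^2)^{-1}.$$
Now (B.4) follows from $\Omega=R^{1/2}(I-\mathcal AT)R^{1/2}$ and from the identity $\Sigma_\alpha^{-1}-I=(H^2-\mathcal A_\alpha H)(I-H^2)^{-1}$ on cell $\alpha$.

The $(u,v)$ block of $\mathcal A^{(l)}$ is a sum over certain non-backtracking walks of length $2l$ from $u$ to $v$ in the incidence graph. Each walk contributes a signed tree automorphism. By Lemma B.2, there is at most one non-backtracking walk of length at most $2g$ from $u$ to $v$. Thus at most one term with $l\le g$ contributes to each block.

For two sites in cell $\alpha$, the only possible walk is the empty one or the one through $\alpha$. This gives the first bound in (B.5). For arbitrary sites, use
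$$\Omega^{-1}-R^{-1/2}VR^{-1/2}=\sum_{l\ge1}\mathcal A^{(l)}R^{-1/2}VH^lR^{-1/2}.$$
By (B.3), a contribution with $l=1$ equals $\pm\delta UR^{-1}AR^{-1}$ up to $C\delta^2$. A contribution with $2\le l\le g$ has norm at most $C\delta^2$. The remaining terms contribute at most $C\tau\le C\delta^2$. This proves the last assertion.

For the determinants, replace $H$ by $tH$, $0\le t\le1$, in the definitions of $\Sigma$ and $\Sigma_\alpha$. The second identity in (B.4) and the first bound in (B.5) hold with the same proofs. Consequently,
$$\frac d{dt}\Big(\log\det\Sigma-\sum_\alpha\log\det\Sigma_\alpha\Big)=-\sum_\alpha\operatorname{tr}\Big[(\Sigma|_\alpha-\Sigma_\alpha)\frac d{dt}\Sigma_\alpha^{-1}\Big].$$
Here $\|\frac d{dt}\Sigma_\alpha^{-1}\|\le\|H\|(1-\|H\|)^{-2}\le1$. The derivative therefore has modulus at most $n\cdot2kn_b\tau\le n\delta^2$, by (3.2). Integrate from $t=0$. ∎

**Proof of Proposition 3.1, except (iv):** Let
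$$\mathcal L=\begin{pmatrix}I&0\\F'&I\end{pmatrix},\qquad G_*=\mathcal L\operatorname{diag}(R^{-1/2}VR^{-1/2},I)\,\mathcal L'.$$
By (B.2), $P_{\omega\theta}^{-1}=\mathcal L\operatorname{diag}(\Omega^{-1},I)\,\mathcal L'$. The eigenvalues of $\Omega$ and of $R^{-1/2}VR^{-1/2}$ lie in $[1/12,12]$, and $\|\mathcal L^{\pm1}\|\le4$. This gives the eigenvalue bounds.

Property (i) follows from Lemma B.1(b) and (B.2). For (iii), each of the $k$ cells containing $u$ joins the root $u$ to one root in $\mathcal V$, with entry $-\delta\omega_u$. For (ii), note that
$$P_{\omega\theta}^{-1}-G_*=[I:F]'\big(\Omega^{-1}-R^{-1/2}VR^{-1/2}\big)[I:F].$$
By Lemmas B.3 and B.1(c), each entry has modulus at most $C(\delta b^{-1/2}+\delta^2)$. Since $\delta\le b^{-1/2}$, (ii) follows. ∎

### B.3 The information bound

**Lemma B.4.** *Let $\sigma$ be uniform on $\mathfrak S$, and let $H$ act on the forest $[k]\times\mathbb T$. If $m\ge1$ and $m\delta^2\le10^{-6}$, then*
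$$\mathbb E\det(I-U_\sigma H^2)^{-m}\le\exp(5600\,m\delta^2).$$

**Proof:** *Reduction to cycles.* Let $\mathcal E_l$ be the span of the coordinates at level $l$ of the forest, with $\mathcal E_{-1}=\{0\}$. Let $\mathcal W_l=Q\mathcal E_l$, so that $\mathcal E_l=\mathcal W_l\oplus S\mathcal E_{l-1}$. The whole space is the orthogonal sum over $l$ of the spaces
$$\bigoplus_{i=0}^{L-l}S^i\mathcal W_l\cong\mathcal W_l\otimes\mathbb R^{L-l+1}.$$
On such a space, $U_\sigma$ acts on the first factor only, while $S$, $S'$ and $A$ act on the second factor only. Hence $H$ acts as $I\otimes H_l$ for a symmetric matrix $H_l$. The definitions of $T$ and $H$ give
$$\|H_l\|_F^2\le(18\delta)^2\sum_{i\ge l}16^{-i}\le350\,\delta^216^{-l}.$$

Let $\mathcal C_l$ be the set of cycles of $\sigma$ on level $l$. For $0\le x\le1/2$, we have $\det(I-xU_\sigma|_{\mathcal E_l})=\prod_{\gamma\in\mathcal C_l}(1-x^{|\gamma|})\in(0,1]$. Therefore
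$$\det(I-xU_\sigma|_{\mathcal W_l})=\frac{\det(I-xU_\sigma|_{\mathcal E_l})}{\det(I-xU_\sigma|_{\mathcal E_{l-1}})}\ge\exp\Big(-2\sum_{\gamma\in\mathcal C_l}x^{|\gamma|}\Big).$$
Apply this to each eigenvalue $x$ of $H_l^2$. With $y_l=700m\delta^216^{-l}$, we have $2m\sum_xx^j\le(2m\|H_l\|_F^2)^j\le y_l^j$ for $j\ge1$. Thus
$$\det(I-U_\sigma H^2)^{-m}\le\exp\Big(\sum_{l=0}^L\sum_{\gamma\in\mathcal C_l}y_l^{|\gamma|}\Big).\tag{B.6}$$

*Recursion over levels.* Let $N_i$ be the number of $i$-cycles in a uniform permutation of a finite set. Counting collections of disjoint cycles gives $\mathbb E\prod_i\binom{N_i}{r_i}\le\prod_i(i^{r_i}r_i!)^{-1}$. Hence, for $t_i\ge0$,
$$\mathbb E\prod_i(1+t_i)^{N_i}\le\exp\Big(\sum_it_i/i\Big).\tag{B.7}$$

A uniform $\sigma$ consists of a uniform permutation of the roots and independent uniform permutations of the children of each vertex. Consider a $j$-cycle at level $l$. The product of the child permutations along it is uniform, and each $i$-cycle of this product gives an $ij$-cycle at level $l+1$. Given the action of $\sigma$ up to level $l$, different cycles have independent descendants.

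Let $\varphi_l(j)$ be the logarithm of the expected exponential of the terms in (B.6) that come from a $j$-cycle at level $l$ and its descendants. Then $\varphi_L(j)=y_L^j$, and (B.7) gives
$$\varphi_l(j)\le y_l^j+\sum_{i\ge1}\frac{e^{\varphi_{l+1}(ij)}-1}{i}.$$
We claim that $\varphi_l(j)\le2y_l^j$. If this holds at level $l+1$, then $e^x-1\le2x$ on $[0,1]$ bounds the last sum by
$$4\sum_{i\ge1}y_{l+1}^{ij}\le8y_{l+1}^j\le y_l^j.$$
The claim follows by downward induction. A final application of (B.7), to the permutation of the roots, bounds the logarithm of the expectation of (B.6) by $8y_0=5600m\delta^2$. ∎

**Proof of Proposition 3.1(iv):** A $\mathcal N(0,P_{\omega\theta}^{-1})$ vector has the form $(x,F'x+z)$, where $x\sim\mathcal N(0,\Omega^{-1})$ and $z$ is an independent standard Gaussian vector. The second component adds no information. By (B.4), observing $x$ is equivalent to observing $V^{-1/2}R^{1/2}x\sim\mathcal N(0,\Sigma)$.

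Fix $\omega$. Let $\mathbb P_\theta=\mathcal N(0,\Sigma)^{\otimes m}$, let $\overline{\mathbb P}$ be its average over $\theta$, and let $\mathbb Q=\mathcal N(0,I)^{\otimes m}$. Since $\mathbb Q$ does not depend on $\omega$, it suffices to show that $\mathrm{KL}(\overline{\mathbb P}\|\mathbb Q)\le n/100$.

Let $\Lambda_{\alpha,\theta_\alpha}$ be the density of $\mathcal N(0,\Sigma_\alpha)^{\otimes m}$ with respect to the standard Gaussian law on cell $\alpha$, and let $\overline\Lambda_\alpha$ be its average over $\theta_\alpha$. By (B.4) and (B.5),
$$\frac{d\mathbb P_\theta}{d\mathbb Q}\le e^{nm\delta^2/2}\prod_\alpha\Lambda_{\alpha,\theta_\alpha}.$$
The $\theta_\alpha$ are independent. Averaging over them and taking logarithms gives
$$\mathrm{KL}(\overline{\mathbb P}\|\mathbb Q)\le\frac{nm\delta^2}2+\sum_\alpha\mathbb E_\theta\int\log\overline\Lambda_\alpha\,d\mathbb P_\theta.\tag{B.8}$$
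The entropy inequality $\int\phi\,d\mathbb P_1\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log\int e^\phi d\mathbb P_2$ yields
$$\int\log\overline\Lambda_\alpha\,d\mathbb P_\theta\le m\,\mathrm{KL}\big(\mathcal N(0,\Sigma|_\alpha)\,\|\,\mathcal N(0,\Sigma_\alpha)\big)+\log\int\overline\Lambda_\alpha\Lambda_{\alpha,\theta_\alpha}\,d\mathbb Q.$$

By (B.5), the $2kn_b$ eigenvalues of $\Sigma_\alpha^{-1/2}(\Sigma|_\alpha-\Sigma_\alpha)\Sigma_\alpha^{-1/2}$ have modulus at most $2\tau\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the first term is at most $4mkn_b\tau^2\le m\delta^2/2$.

For the second term, let $E_1,E_2$ be symmetric matrices of norm less than one. Take the densities of $\mathcal N(0,I+E_1)$ and $\mathcal N(0,I+E_2)$ relative to $\mathcal N(0,I)$. Gaussian integration shows that their product has mean $\det(I-E_1E_2)^{-1/2}$ under $\mathcal N(0,I)$. Apply this to the matrices $\mathcal A_\alpha H$ obtained from two automorphisms $\sigma_1,\sigma_2$. The product $E_1E_2$ is block diagonal, and the two blocks of $I-E_1E_2$ have the same determinant. As $W_\alpha^2=I$, we get
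$$\int\Lambda_{\alpha,\sigma_1}\Lambda_{\alpha,\sigma_2}\,d\mathbb Q=\det(I-U_{\sigma_1}'U_{\sigma_2}H^2)^{-m}.$$
If $\sigma_1$ is uniform, so is $\sigma_1^{-1}\sigma_2$. Lemma B.4 therefore bounds the second term by $5600m\delta^2$.

There are $n$ cells, so the right side of (B.8) is at most $5601nm\delta^2\le n/100$. ∎

## Appendix C. Some additional technical results

### C.1 Reduction to independent observations

**Lemma C.1.** *Consider the Gaussian model (A.2) with $|d|\le\Delta$, $0<h\le1$ and $N\ge4$. There is an invertible linear map that transforms the sample into independent vectors*
$$\zeta_i\sim\mathcal N\big(0,G_*+\mu_i(G_0-G_*)\big),\qquad1\ge\mu_1\ge\dots\ge\mu_N\ge0.$$
*Neither the map nor the $\mu_i$ depend on $G_0$. For every integer $m\ge e^2Nh$, we have $\sum_{i>m}\mu_i\le CN^3e^{-2m}$.*

**Proof:** For $x\in\mathbb R^N$, write $\hat x(\lambda)=\sum_tx_te^{it\lambda}$. Define symmetric Toeplitz matrices by
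$$x'\mathcal T_0x=\int_{-\pi}^\pi|\hat x|^2|\lambda|^{-2d}\,d\lambda,\qquad x'\mathcal T_1x=\int_{-\pi}^\pi|\hat x|^2|\lambda|^{-2d}w(|\lambda|/h)\,d\lambda.$$
The sample has covariance matrix $\mathcal T_0\otimes G_*+\mathcal T_1\otimes(G_0-G_*)$, and $0\preceq\mathcal T_1\preceq\mathcal T_0$. Diagonalizing $\mathcal T_0^{-1/2}\mathcal T_1\mathcal T_0^{-1/2}$ gives the first assertion.

Let $\|x\|=1$. Then $|\hat x|^2\le N$ and $\int|\hat x|^2=2\pi$. Also $|\lambda|^{-2d}\ge1/N$ for $1/N\le|\lambda|\le\pi$. Hence $x'\mathcal T_0x\ge(2\pi-2)/N$.

Suppose in addition that $\sum_tx_tt^j=0$ for $0\le j<m$. For $|\lambda|\le h$, Taylor's formula gives
$$|\hat x(\lambda)|\le\sqrt N\,(Nh)^m/m!\le\sqrt N\,e^{-m}.$$
Thus $x'\mathcal T_1x\le CNe^{-2m}$. If $m<N$, the Courant–Fischer theorem gives $\mu_{m+1}\le CN^2e^{-2m}$. Otherwise the sum is empty. ∎

### C.2 Deviation bounds for the local Whittle estimator

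We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a standard Gaussian vector $\xi$, a real matrix $\mathbf B$ and $x>0$,
$$\mathbb P\big(|\xi'\mathbf B\xi-\operatorname{tr}\mathbf B|>C(\|\mathbf B\|_F\sqrt x+\|\mathbf B\|x)\big)\le2e^{-x}.$$

**Lemma C.2.** *Suppose Assumptions 1 and 2 hold, $p\ge N\ge N_0$, $M\ge1$, and the tuning (3.4) satisfies $M\rho\le1$. On an event of probability at least $1-1/p$, we have $\|\widehat G-G_0\|_{\max}\le\rho/2$. If $\|P_0\|_1\le M$, the event can be chosen so that also $\|(\widehat G-G_0)P_0\|_{\max}\le\rho$.*

**Proof:** By (3.4), $M(m/N)^{2q}\le4\bar\varepsilon\le4\log^{-3}N$. In particular, $\lambda_m\le1$ for $N\ge N_0$. Let $u$ range over the coordinate vectors. Let $v$ range over the coordinate vectors and, if $\|P_0\|_1\le M$, over the columns of $P_0$. Then $\|v\|\le K$ and $\|v\|_1\le M$.

*Normalized Fourier transforms.* The spectral representation of the series gives
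$$Z_j:=\frac{\lambda_j^{D_0}}{\sqrt{2\pi N}}\sum_{t=1}^NX_te^{-it\lambda_j}=\int_{-\pi}^\pi\kappa_j(\lambda)\Big(\frac{\lambda_j}{|\lambda|}\Big)^{D_0}d\mathcal Z(\lambda),\qquad\kappa_j(\lambda)=\frac{\sum_{t=1}^Ne^{it(\lambda-\lambda_j)}}{\sqrt{2\pi N}},$$
where $\mathcal Z$ has orthogonal increments with covariance $G(\lambda)\,d\lambda$. The functions $\kappa_j$, $j\le m$, are orthonormal, and $|\kappa_j(\lambda)|^2\le CN^{-1}(\lambda-\lambda_j)^{-2}$.

Write $Z_j=Z_j^0+Z_j^1$ with $Z_j^0=\int\kappa_j\,d\mathcal Z$. By orthonormality, the covariance matrix of $(v^*Z_j^0)_{j\le m}$ has norm at most $C$. Substituting $x=\lambda/\lambda_j$ and using $\Delta<1/2$, we find
$$\mathbb E|v^*Z_j^1|^2\le\frac C{N\lambda_j}\int_{\mathbb R}\frac{(\max\{|x|^\Delta,|x|^{-\Delta}\}-1)^2}{(x-1)^2}\,dx\le\frac Cj.$$
The covariance matrix of $(v^*Z_j)_{j\le m}$ therefore has norm at most $C\log N$ and trace at most $Cm$. The same holds for $u$.

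Put $Y_j=Z_jZ_j^*-G_0$. The mass of $|\kappa_j|^2$ outside $(0,2\lambda_j)$ is at most $C/j$. Use Assumption 2 inside this interval, Assumption 1 outside it, and the Cauchy–Schwarz inequality for the terms containing $Z_j^1$. This gives
$$|\mathbb E\,u^*Y_jv|\le CM\lambda_j^{2q}+Cj^{-1/2}.\tag{C.1}$$

For $l\le m$, the sum $\sum_{j\le l}u^*Z_jZ_j^*v$ is a quadratic form in a standard Gaussian vector. By the covariance bounds, its matrix has norm at most $C\log N$ and squared Frobenius norm at most $Cm\log N$. Apply the Hanson–Wright inequality to its real and imaginary parts with $x=C\log p$, and take a union bound over $u$, $v$ and $l$. Together with (C.1), this shows that, with probability at least $1-1/p$,
$$\max_{u,v,l}\Big|\frac1m\sum_{j\le l}u^*Y_jv\Big|\le C\eta,\qquad\eta=\bar\varepsilon\sqrt{\log N}.$$
On this event, summation by parts gives, simultaneously for all monotone real sequences $(w_j)$,
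$$\Big|\frac1m\sum_{j\le m}w_j\,u^*Y_jv\Big|\le C\eta\max_j|w_j|.\tag{C.2}$$

*Memory parameters.* Let $\nu_j=\log j-m^{-1}\sum_{i\le m}\log i$. Then $\sum\nu_j=0$, $|\nu_j|\le\log N$ and $m^{-1}\sum\nu_j^2\ge c$. As a function of $x=d-d_{0,r}$, the objective defining $\widehat d_r$ equals $\log\sum_je^{2x\nu_j}|Z_{j,r}|^2$ up to a constant. It is convex, and its derivative has the sign of
$$\frac1m\sum_j\nu_je^{2x\nu_j}|Z_{j,r}|^2=\frac{G_{0,rr}}m\sum_j\nu_j(e^{2x\nu_j}-1)+\frac1m\sum_j\nu_je^{2x\nu_j}Y_{j,rr}.$$

Suppose $|x|\log N\le1/2$. The first term has the sign of $x$ and modulus at least $c|x|$. The weights in the second term are monotone, so (C.2) bounds it by $C\eta\log N$. Since $\eta\log^2N\le\log^{-1/2}N$, we may take $x=\pm C_2\eta\log N$ for a large constant $C_2$. Convexity and $|d_{0,r}|\le\Delta$ then give $\|\widehat D-D_0\|\le C_2\eta\log N$.

*Substitution of the estimates.* Let $E_j=\lambda_j^{\widehat D-D_0}$, so that $\|E_j-I\|\le C\eta\log^2N$. We have
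$$\widehat G-G_0=\frac1m\sum_jY_j+\frac1m\sum_j(E_jG_0E_j-G_0)+\frac1m\sum_j(E_jY_jE_j-Y_j).$$
The first term is controlled by (C.2). The second has spectral norm at most $C\eta\log^2N$. Each entry of the third is a weighted sum as in (C.2), with monotone weights of the form $\lambda_j^x-1$. It therefore has modulus at most $C\eta^2\log^2N$. Since $M\eta\le1$,
$$|u^*(\widehat G-G_0)v|\le C\big(\eta+\eta\log^2N+M\eta^2\log^2N\big)\le C\bar\varepsilon\log^{5/2}N\le\rho/2$$
for $N\ge N_0$. Both assertions follow. ∎
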